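\documentclass[final,5p,times,twocolumn]{elsarticle}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,mathtools,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\efr}{e_{\rm fr}}

\begin{document}
\begin{frontmatter}

\title{The Gain Margin of Sampled-Data Funnel Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine asymptotically how much uncertainty in the input gain a digital controller can tolerate while keeping the tracking error in a prescribed funnel at all times. The plants are fully actuated, with $m$ inputs, relative degree $r$, a drift that is bounded inside the funnel, and an unknown constant gain matrix with singular values in $[1/\rho,1]$. Let $\rho^*(h)$ be the supremum of the ratios $\rho$ that one deterministic zero-order-hold controller with period $h$ can handle. We prove that $\log\rho^*(h)\sim\frac{rT}{mh}\log\frac1h$ as $h\to0$. Here $T$ is the first time at which the worst-case uncontrolled error reaches the funnel boundary, assumed to be a crossing. The asymptotics are attained by a controller that uses output samples only and knows neither the drift bound nor the control directions. They cannot be improved even with full state samples, autonomous drift, and symmetric positive definite gain. For relative degree one we also treat time- and state-dependent gains with bounded relative rate of change, and obtain a sufficient sampling rate that is logarithmic in $\rho$.
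\end{abstract}

\begin{keyword}
Funnel control \sep sampled-data control \sep gain margin \sep prescribed performance \sep fundamental limitations
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
The objective of funnel control is to confine the tracking error $e=y-y_{\rm ref}$ of an uncertain plant by a prescribed boundary~$\psi$:
\begin{equation}\label{eq:goal}
 \forall\,t\ge0:\quad \|e(t)\|<\psi(t).
\end{equation}
The method goes back to Ilchmann, Ryan and Sangwin \cite{IRS}; see \cite{BIR21} for higher relative degree and \cite{BIR25} for a survey. Its gain margin is infinite. For instance, the single feedback
\begin{equation}\label{eq:FC}
 u=-\frac{e}{\psi-\|e\|}
\end{equation}
achieves \eqref{eq:goal} for $\dot y=f(y)+gu$ whatever the locally Lipschitz drift $f$ and the gain $g>0$, provided that \eqref{eq:goal} holds initially.

Berger, Gernandt and Mitra \cite{BGM} showed that this closed loop stays in the funnel at the grid points under implicit Euler for every step size, and under explicit Euler below a threshold that depends on the plant. They stress that their recursions simulate the closed loop and do not implement the model-free controller. They leave open matrix gains, higher relative degree, and the behavior between grid points. Zero-order-hold controllers that do guarantee \eqref{eq:goal} were given in \cite{Lanza,LanzaDF}, with sufficient sampling periods computed from bounds on the plant. The event-triggered design in \cite{SB} needs no such bounds, but has unit gain and monitors the error continuously. These results do not say how much of the model-free property can survive sampling at a fixed period.

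We answer this question for the gain margin. In error coordinates, the plants are
\begin{equation}\label{eq:plant}
 e^{(r)}(t)=f(t,x(t))+Gu(t),\quad x=(e,\dot e,\dots,e^{(r-1)}),
\end{equation}
with $e(t),u(t)\in\R^m$, $\|f\|\le A$ inside the funnel, and an unknown matrix $G$ whose singular values lie in $[1/\rho,1]$. Let $T$ be the first time at which the uncontrolled error can reach the funnel boundary, and suppose that it can cross the boundary then. We show that the supremum $\rho^*(h)$ of the ratios tolerable at sampling period $h$ satisfies
\begin{equation}\label{eq:factorial}
 \rho^*(h)^m=\bigl(\lfloor T/h\rfloor\,!\bigr)^{\,r+o(1)}\qquad(h\to0).
\end{equation}

The difficulty is that a small input is hidden by the drift, while a large one may expel the error before the next sample. A response is visible if it exceeds about $Ah^r$, and safe if it is below about $\psi$. Thus one sample can enlarge the volume of the set of inputs known to be safe by a factor of order $h^{-r}$. This volume has to grow by a factor of order $\rho^m$ within $T/h$ samples. We prove that this count is correct in both directions.

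For the stability of linear plants, periodic and sampled-data controllers can achieve arbitrarily large gain margins \cite{YAB}. Alternating estimation and control phases is an idea we take from that literature, see \cite{LM}. The hard constraint \eqref{eq:goal} is what makes the margin finite here. Sufficient sampling rates for safe exploration appear in \cite{Capone}. Limits of feedback caused by an unknown drift are studied in \cite{XG,Ho}. Our impossibility proof uses an adversary that fixes the plant only after seeing the inputs, as in \cite{NY,CH}, and a determinant potential familiar from least squares \cite{LW}. We are not aware of an earlier determination of the growth order of $\rho^*(h)$, even for $m=r=1$.

\paragraph{Contributions}
Throughout, controllers are deterministic and compute with real numbers.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item We construct a controller that attains \eqref{eq:factorial} for all $m$ and $r$. It uses samples of $e$ only. Apart from $m$, $r$ and $h$, it knows only an upper bound on $\|G\|$.
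\item We prove that no controller does better. This holds already for autonomous drifts and symmetric positive definite gains, with samples of the whole state. Definiteness of the gain therefore does not affect the leading term.
\item For $r=1$ and gains $G(t,e)$ with bounded relative rate of change, we give a non-asymptotic sampling condition that is logarithmic in $\rho$. In contrast, for $r=1$ and $m\ge2$, every feedback proportional to $e$, including the sample-and-hold version of \eqref{eq:FC}, has margin $O(h^{-2})$.
\end{enumerate}

\paragraph{Organization}
Section~\ref{sec:class} defines the margin, states the main theorem, and provides two matrix lemmas. Section~\ref{sec:sampled} contains the controller, the impossibility proof, and the results for varying gains. An example follows in Section~\ref{sec:example}, and Section~\ref{sec:conclusion} discusses the restrictions.

\paragraph{Notation}
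Vector norms are Euclidean, matrix norms are spectral, and $\smin$ is the smallest singular value. The order on symmetric matrices is $\preceq$, and $\mathsf b_j$ is the $j$th standard basis vector. We write $t_k=kh$, and $\nabla$ is the backward difference in $k$. Logarithms are natural.

\section{System class and gain margin}\label{sec:class}

Fix $m,r\ge1$, $A>0$, and $\psi\in W^{1,\infty}(\R_{\ge0},\R)$ with
\[
 \psi_-:=\inf\psi>0,\quad \psi_+:=\sup\psi,\quad \Psi_1:=\|\dot\psi\|_\infty .
\]
Fix also $x(0)=x^0=(x^0_1,\dots,x^0_r)$ with $\|x_1^0\|<\psi(0)$.

For $\rho\ge1$, the class $\Sigma(\rho)$ consists of the plants \eqref{eq:plant} with the following properties. The matrix $G\in\R^{m\times m}$ is constant with singular values in $[1/\rho,1]$. The drift $f$ is measurable in $t$, locally bounded, and locally Lipschitz in $x$, locally uniformly in $t$. Moreover,
\begin{equation}\label{eq:drift}
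 \|f(t,x)\|\le A\qquad\text{whenever }\|x_1\|\le\psi(t).
\end{equation}
The subclass $\Sigma_{\rm pd}(\rho)$ requires in addition that $G$ be symmetric positive definite and that $f$ be autonomous and globally Lipschitz. Scaling the input reduces any range $[g_-,g_+]$ of singular values to this setting, with $\rho=g_+/g_-$.

\begin{remark}[Interpretation of \eqref{eq:drift}]
If $y^{(r)}=f_0(y)+Gu$ with locally Lipschitz $f_0$ and $y_{\rm ref}\in W^{r,\infty}$, then the error satisfies \eqref{eq:plant} and \eqref{eq:drift} for some $A$. This covers the plants in \cite{BGM}. For $r\ge2$, condition \eqref{eq:drift} excludes drifts that are unbounded in the derivatives of $e$.
\end{remark}

A \emph{controller with period $h$} is any sequence of maps $\mathcal C_k$, applied through
\[
 u(t)=u_k:=\mathcal C_k\bigl(x(t_0),\dots,x(t_k)\bigr),\qquad t\in[t_k,t_{k+1}).
\]
The maps need not be continuous and may depend on $A$, $\rho$ and $\psi$. A controller \emph{succeeds} on a class if every plant in the class has a global closed-loop solution satisfying \eqref{eq:goal}. Let $\rho^*(h)$ be the supremum of all $\rho$ for which some controller with period $h$ succeeds on $\Sigma(\rho)$, with $\sup\emptyset:=1$. Define $\rho_{\rm pd}^*(h)\ge\rho^*(h)$ in the same way for $\Sigma_{\rm pd}(\rho)$.

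By \eqref{eq:drift}, a solution cannot blow up inside the funnel. To prove success it is therefore enough to bound the gap $\psi-\|e\|$ away from zero up to the first exit time.

The free motion and the largest uncontrolled error are
\[
 \efr(t):=\sum_{i=0}^{r-1}x^0_{i+1}\frac{t^i}{i!},\qquad
 R(t):=\|\efr(t)\|+\frac{At^r}{r!}.
\]
Set
\begin{align*}
 T_-&:=\inf\{t\ge0\mid R(t)\ge\psi(t)\},\\
 T_+&:=\inf\{t\ge0\mid R(t)>\psi(t)\}.
\end{align*}
Then $0<T_-\le T_+<\infty$.

\begin{theorem}[Gain margin]\label{thm:main}
For all data as above,
\[
 \frac{rT_-}{m}\le\liminf_{h\to0}\frac{h\log\rho^*(h)}{\log(1/h)}
 \le\limsup_{h\to0}\frac{h\log\rho_{\rm pd}^*(h)}{\log(1/h)}\le\frac{rT_+}{m}.
\]
In particular, if $T_-=T_+=:T$, then
\begin{equation}\label{eq:law}
 \log\rho^*(h)\sim\log\rho^*_{\rm pd}(h)\sim\frac{rT}{mh}\log\frac1h .
\end{equation}
\end{theorem}

The first inequality follows from Theorem~\ref{thm:achieve} and the last from Theorem~\ref{thm:converse}. Stirling's formula turns \eqref{eq:law} into \eqref{eq:factorial}.

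\begin{remark}[The crossing condition and the sampling rate]
We have $T_-=T_+$ if $\psi$ is nonincreasing and $\efr$ is constant. The latter is automatic for $r=1$. For arbitrary $\psi$ and $x^0$, equality holds for all but countably many $A$. Indeed, $A'>A$ implies $T_+(A')\le T_-(A)$, so the open intervals $(T_-(A),T_+(A))$ are disjoint.

Under \eqref{eq:law}, and for large $\rho$, the sampling rate
\[
 \frac1h=c\,\frac{\log\rho}{\log\log\rho}
\]
is sufficient if $c>m/(rT)$ and insufficient if $0<c<m/(rT)$.
\end{remark}

The usual structure of a funnel controller falls far short of \eqref{eq:law}, regardless of how its scalar gain is adapted.

\begin{proposition}[Feedback proportional to the error]\label{prop:scalar}
Let $r=1$ and $m\ge2$. Suppose that $u_k=-\kappa_ke(t_k)$, where $\kappa_k\in\R$ is any function of the samples up to $t_k$. If this controller succeeds on $\Sigma(\rho)$, then $\rho<8\psi_+^2/(Ah)^2$.
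\end{proposition}

\begin{proof}
Take $G=\operatorname{diag}(1/\rho,1,\dots,1)$ and $f=\frac A2(\mathsf b_1\pm\mathsf b_2)$ on $[t_k,t_{k+1})$. Choose the signs successively so that the second component of the error satisfies
\[
 |e_2(t_{k+1})|=|1-h\kappa_k|\,|e_2(t_k)|+Ah/2 .
\]
For $k\ge1$ we have $|e_2(t_k)|\ge Ah/2$, and hence $\psi_+>|\kappa_k|Ah^2/2$. If $\rho\ge8\psi_+^2/(Ah)^2$, it follows that
\[
 e_1(t_{k+1})-e_1(t_k)\ge h\Bigl(\frac A2-\frac{|\kappa_k|\psi_+}{\rho}\Bigr)\ge\frac{Ah}{4}
\]
for all $k\ge1$. This contradicts \eqref{eq:goal}.
\end{proof}

Our controllers multiply the input by a matrix and update it by the following rule. For $\varepsilon>0$ and $Y\in\R^{m\times m}$, fix a singular value decomposition $Y=USV^\top$ and put
\[
 W_\varepsilon(Y):=V(S+\varepsilon I)^{-1}U^\top .
\]

\begin{lemma}[Safe inversion]\label{lem:update}
Let $M$ be invertible, $\|Y-M\|\le\varepsilon$, and $W=W_\varepsilon(Y)$. Then
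\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\|MW\|\le\sqrt2$ and $\|W^{-1}\|\le\|M\|+2\varepsilon$,
\item $\|(MW)^{-1}\|\le1+2\varepsilon\|M^{-1}\|$,
\item $\|MW-I\|\le4\varepsilon$ if $\smin(Y)\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The diagonal matrix $D=S(S+\varepsilon I)^{-1}$ has entries in $[0,1]$. For $z\in\R^m$ we have
\begin{align*}
 \|MWUz\|&\le\|YWUz\|+\varepsilon\|WUz\|\\
 &=\|Dz\|+\|(I-D)z\|\le\sqrt2\,\|z\|.
\end{align*}
Since $W^{-1}=Y+\varepsilon UV^\top$, we also have $\|W^{-1}-M\|\le2\varepsilon$. This completes (i). The identities
\begin{align*}
 (MW)^{-1}&=I+(W^{-1}-M)M^{-1},\\
 MW-I&=(M-W^{-1})W
\end{align*}
give (ii) and (iii).
\end{proof}

The adversary will disclose a positive definite matrix on one input direction after another. The next lemma lets it do so while keeping all disclosed responses orthogonal to a vector close to the drift direction. The controller may choose the input directions freely and may even start with the drift direction.

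\begin{lemma}[Successive positive definite completion]\label{lem:completion}
For $\beta\in(0,1)$ there is $K=K(m,\beta)\ge1$ with the following property. Let $v_0$ be a unit vector and let $s_1,\dots,s_{m-1}$ be orthonormal. Put $S_j=\operatorname{span}\{s_1,\dots,s_j\}$ and let $\Pi_j$ be the orthogonal projector onto $S_j^\perp$. For $0\le j\le m-1$ one can choose a unit vector $v_j$ and a symmetric matrix $Q_j$, depending only on $v_0,s_1,\dots,s_j$, such that
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\|v_j-v_0\|\le\beta$ and $v_j^\top Q_i=0$ for $i\le j$,
\item $K^{-1}I\preceq Q_j+\Pi_j\preceq KI$,
\item $\|(Q_j+\Pi_j-Q_i)u\|\le K\|\Pi_iu\|$ for $i\le j$ and $u\in\R^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, ``bounded'' means bounded in terms of $m$ and $\beta$. We construct unit vectors $v_j$ and bounded vectors $\ell_j\in s_j+S_j^\perp$ with
\[
 v_j\perp\ell_1,\dots,\ell_j,\qquad\|v_j-v_{j-1}\|\le\beta/m .
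\]
Suppose that this has been done up to $j-1$. As $j\le m-1$, there is a unit vector $n\perp S_j$. The matrix $(\langle\ell_i,s_l\rangle)_{i,l<j}$ is triangular with unit diagonal and bounded entries, so its inverse is bounded. Hence there is $y\in n+S_{j-1}$ with $y\perp\ell_1,\dots,\ell_{j-1}$ and $\|y\|\le C$, where $C=C(j,m,\beta)$.

Put $a=\beta/(2mC)$. Since $\Pi_jy=n$, one of the vectors $v_{j-1}\pm ay$ has a projection onto $S_j^\perp$ of length at least $a$. Let $v_j$ be its normalization. Then $\|v_j-v_{j-1}\|\le2aC=\beta/m$ and $\|\Pi_jv_j\|\ge a/2$. The vector
\[
 \ell_j:=s_j-\frac{\langle v_j,s_j\rangle}{\|\Pi_jv_j\|^2}\,\Pi_jv_j
\]
is orthogonal to $v_j$ and has norm at most $1+2/a$. This completes the induction.

Set $Q_j=\sum_{i=1}^j\ell_i\ell_i^\top$, which gives (i). In an orthonormal basis extending $s_1,\dots,s_j$, we have $Q_j+\Pi_j=NN^\top$ for a triangular matrix $N$ with unit diagonal and bounded entries. This gives (ii). Finally, $0\preceq Q_j+\Pi_j-Q_i\preceq KI$, and this matrix vanishes on $S_i$, which gives (iii).
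\end{proof}

\section{Sampled-data funnel control}\label{sec:sampled}

\subsection{A controller that attains the margin}\label{subsec:controller}

The controller has a probing phase and a tracking phase. Its parameters are an amplitude $\vartheta\in(0,1)$ and a tolerance $\varepsilon>0$.

\paragraph{Probing}
Let $B$ be the cardinal B-spline of degree $r$ with knots $0,\dots,r+1$. It is nonnegative, of class $C^{r-1}$, and supported on $[0,r+1]$. Its integer translates sum to one, and $B(1)=1/r!$. We choose vectors $a_k$, with $a_k=0$ for $k<r$, and apply
\[
 u=p^{(r)},\qquad p(t):=\sum_k a_kB(t/h-k).
\]
This is the zero-order-hold input $u_k=h^{-r}\nabla^ra_k$. There are numbers $c_i$, depending only on $r$, such that
\[
 \nabla^rp(t_{k+1})=\sum_{i=0}^{2r-1}c_ia_{k-i},\qquad c_0=\frac1{r!},\quad\sum_i|c_i|\le2^r .
\]

Round $n\ge0$ consists of the $m$ steps starting at $k=r+nm$. It uses an invertible matrix $P_n$, where $P_0=I$. In step $k$ of round $n$, compute
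\[
 q_k:=\vartheta^{-1}P_n^{-1}\sum_{i=1}^{2r-1}c_ia_{k-i}.
\]
Choose a unit vector $\xi_k$ that is orthogonal to the vectors $\zeta_l$ from the earlier steps of this round and satisfies $\langle\xi_k,q_k\rangle\ge0$. Set
\[
 a_k:=\vartheta P_n\xi_k,\qquad\zeta_k:=q_k+\xi_k/r!,
\]
so that $\nabla^rp(t_{k+1})=\vartheta P_n\zeta_k$.

Let $Z_n$ and $E_n$ have the columns $\zeta_k$ and $\nabla^re(t_{k+1})$, respectively, for $k$ in round $n$. Each column of $Z_n$ has distance at least $1/r!$ from the span of its predecessors. Hence $|\det Z_n|\ge(r!)^{-m}$, and we may define
\begin{equation}\label{eq:update}
 Y_n:=\vartheta^{-1}E_nZ_n^{-1},\qquad P_{n+1}:=P_nW_\varepsilon(Y_n).
\end{equation}
Probing stops after the first round with $\smin(Y_n)\ge1/2$. Let $t_{k_1}$ be the end of that round and let $P:=P_{n+1}$.

\paragraph{Tracking}
Let $J\in\R^{r\times r}$ be the upper shift matrix, $\Phi=\exp J$, and $\Gamma=\int_0^1\exp(Js)\,\mathsf b_r\,\mathrm ds$. The sampled integrator chain $(\Phi,\Gamma,\mathsf b_1^\top)$ is controllable and observable. Fix $F_1,F_2$ such that $\Phi+\Gamma F_1$ and $\Phi-F_2\mathsf b_1^\top$ have spectral radius less than one. All these matrices act on each of the $m$ channels separately. For $k\ge k_1$, starting from $\hat\chi_{k_1}=0$, set
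\begin{equation}\label{eq:tracking}
\begin{aligned}
 \bar e_k&:=(1-\vartheta)^{k-k_1}e(t_{k_1}),\qquad u_k:=h^{-r}PF_1\hat\chi_k,\\
 \hat\chi_{k+1}&:=(\Phi+\Gamma F_1)\hat\chi_k+F_2\bigl(e(t_k)-\bar e_k-\mathsf b_1^\top\hat\chi_k\bigr).
\end{aligned}
\end{equation}

\begin{lemma}[Probing phase]\label{lem:probing}
There is $C_1=C_1(m,r)$ with the following property. Suppose that $\varepsilon\le1/10$ and $C_1Ah^r\le\varepsilon\vartheta$, and consider a plant in $\Sigma(\rho)$. As long as the error remains in the funnel, $\|GP_n\|\le\sqrt2$ for every $P_n$ that is computed. Probing stops at the latest after round
\[
 n_*:=\left\lceil\frac{\log(4\rho)}{\log(1/(2\varepsilon))}\right\rceil,
\]
unless the error has left the funnel by then, and the final matrix satisfies $\|GP-I\|\le4\varepsilon$.
\end{lemma}

\begin{proof}
We show by induction that $\|GP_n\|\le\sqrt2$ and $\|P_l^{-1}P_{l-1}\|\le2$ for $1\le l\le n$. This is clear for $n=0$. If it holds for $n$, then $\|P_n^{-1}a_{k-i}\|\le2^i\vartheta$ for $k$ in round $n$. Therefore $\|\zeta_k\|\le8^r$ and
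\[
 \|Z_n^{-1}\|\le\frac{\|Z_n\|^{m-1}}{|\det Z_n|}\le(\sqrt m\,8^r)^{m-1}(r!)^m=:\frac{C_1}{\sqrt m}.
\]
Since $(e-Gp)^{(r)}=f$, every column of $E_n-\vartheta GP_nZ_n$ has norm at most $Ah^r$. Thus
\begin{equation}\label{eq:estimate}
 \|Y_n-GP_n\|\le C_1Ah^r/\vartheta\le\varepsilon .
\end{equation}
Lemma~\ref{lem:update}(i) with $M=GP_n$ completes the induction, because $\sqrt2+2\varepsilon\le2$.

By Lemma~\ref{lem:update}(ii), the numbers $\kappa_n:=\|(GP_n)^{-1}\|$ satisfy $\kappa_{n+1}\le1+2\varepsilon\kappa_n$, and $\kappa_0\le\rho$. Hence $\kappa_n\le\frac54+(2\varepsilon)^n\rho$. If round $n_*$ is reached, then $\kappa_{n_*}\le\frac32$ and $\smin(Y_{n_*})\ge\frac23-\varepsilon\ge\frac12$. The last assertion is Lemma~\ref{lem:update}(iii).
\end{proof}

\begin{theorem}[Attainability]\label{thm:achieve}
Choose
\[
 \vartheta=\frac1{\log(1/h)},\qquad\varepsilon=h^r\log^2(1/h).
\]
For every $\tau\in(0,T_-)$ there is $h_0>0$ such that, for $0<h\le h_0$, the controller above succeeds on $\Sigma(\rho)$ whenever
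\begin{equation}\label{eq:rho-achieve}
 \log\rho\le\frac{r\tau}{mh}\log\frac1h .
\end{equation}
The gap $\psi-\|e\|$ has a positive lower bound independent of $h$, $\rho$ and the plant. The input is bounded, and there is $C=C(m,r)$ such that
\[
 \limsup_{t\to\infty}\bigl(h^{-r}\|e(t)\|+\|Gu(t)\|\bigr)\le CA .
\]
\end{theorem}

\begin{proof}
Fix $\tau'\in(\tau,T_-)$ and put $\eta:=\min_{[0,\tau']}(\psi-R)>0$. We argue up to the first exit time. All $O$-terms are uniform in $\rho$ and in the plant, and $h$ is small. Note that $h=o(\vartheta)$.

Since $\varepsilon\vartheta=h^r\log(1/h)$, Lemma~\ref{lem:probing} applies. From $\log(1/(2\varepsilon))\sim r\log(1/h)$ and \eqref{eq:rho-achieve}, probing lasts at most
\[
 \bigl(r+(n_*+1)m\bigr)h\le\tau+o(1)\le\tau' .
\]
During this time
\[
 e(t)=\efr(t)+\int_0^t\frac{(t-s)^{r-1}}{(r-1)!}f(s,x(s))\,\mathrm ds+Gp(t).
\]
As $\|Ga_k\|\le\sqrt2\vartheta$, we have $\|Gp\|\le\sqrt2\vartheta$ and $h^i\|Gp^{(i)}\|=O(\vartheta)$ for $i\le r$. Consequently,
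\begin{equation}\label{eq:switch}
 \psi-\|e\|\ge\eta/2,\qquad h^i\|e^{(i)}\|=O(\vartheta)\quad(1\le i<r).
\end{equation}
In particular, there is no exit during probing.

For $k\ge k_1$ put
\[
 \chi_k:=\bigl(e(t_k)-\bar e_k,\ h\dot e(t_k),\dots,h^{r-1}e^{(r-1)}(t_k)\bigr).
\]
Taylor's formula and $\Phi\mathsf b_1=\mathsf b_1$ give
\[
 \chi_{k+1}=\Phi\chi_k+\Gamma GPF_1\hat\chi_k+d_k,\quad
 \|d_k\|\le\vartheta\|\bar e_k\|+\sqrt rAh^r .
\]
Together with \eqref{eq:tracking}, this is a linear system for $(\chi_k,\hat\chi_k)$. For $GP=I$ its matrix has spectral radius less than one, so it is a strict contraction in some fixed norm. Since $\|GP-I\|\le4\varepsilon$, it remains a contraction in that norm, with a fixed rate, for small $h$. By \eqref{eq:switch}, $\|\chi_{k_1}\|=O(\vartheta)$. Hence $\|\chi_k\|+\|\hat\chi_k\|=O(\vartheta)$ for all $k\ge k_1$, and Taylor's formula yields
\[
 \|e(t)-\bar e_k\|=O(\vartheta),\qquad t\in[t_k,t_{k+1}].
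\]
For small $h$ we have $\psi(t_{k+1})\ge(1-\vartheta)\psi(t_k)$. Thus $\|\bar e_k\|/\psi(t_k)$ is nonincreasing, and it is at most $1-\eta/(2\psi_+)$ by \eqref{eq:switch}. It follows that
\[
 \psi(t)-\|e(t)\|\ge\frac{\eta\psi_-}{2\psi_+}-O(\vartheta)\ge\frac{\eta\psi_-}{4\psi_+},
\]
so there is no exit at all.

Finally, $\bar e_k\to0$. The contraction estimate bounds the limit superior of $\|\chi_k\|+\|\hat\chi_k\|$ by $Ah^r$ times a constant depending only on $m$ and $r$. With \eqref{eq:tracking} and Taylor's formula, this proves the remaining assertions.
\end{proof}

\subsection{No controller does better}\label{subsec:converse}

\begin{theorem}[Impossibility]\label{thm:converse}
Let $\tau>0$ satisfy $R(\tau)>\psi(\tau)$. There is a constant $C$, independent of $h$, such that for all sufficiently small $h$
\[
 \log\rho^*_{\rm pd}(h)\le\frac{r\tau}{mh}\log\frac1h+\frac Ch .
\]
\end{theorem}

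\begin{proof}
Choose a unit vector $v_0$ with $\langle v_0,\efr(\tau)\rangle=\|\efr(\tau)\|$. By continuity there is $\beta\in(0,1/8)$ such that
\begin{equation}\label{eq:exit}
 \langle v,\efr(t)\rangle+(1-\beta)^2\frac{At^r}{r!}>\psi(t)
\end{equation}
whenever $\|v-v_0\|\le\beta$ and $t\in[\tau,\tau+\beta]$. Let $h\le\beta$ and $N:=\lceil\tau/h\rceil$, and let $K$ be as in Lemma~\ref{lem:completion}.

Let $\varphi(s)=s(1-s)q(s)$, where the polynomial $q$ of degree less than $r$ is determined by
\begin{equation}\label{eq:moments}
 \int_0^1(\varphi(s)-1)s^l\,\mathrm ds=0,\qquad 0\le l<r .
\end{equation}
This linear system is solvable because its matrix is a positive definite Gram matrix. Note that $\max_{[0,1]}|\varphi|\ge1$. Put
\[
 \bar w:=(1-\beta)Av_0,\quad \delta:=\frac{\beta A}{\max_{[0,1]}|\varphi|},\quad
 b_h:=\frac{2\,r!\,\psi_+}{h^r}+2A .
\]
Suppose that some controller succeeds on $\Sigma_{\rm pd}(\rho)$. We show that
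\begin{equation}\label{eq:key}
 \Bigl(\frac{\rho}{2K^2}\Bigr)^{2m}\le\Bigl(1+\frac{4b_h^2}{\delta^2}\Bigr)^N ,
\end{equation}
which gives the theorem on taking logarithms. Assume that \eqref{eq:key} is false. In particular, $\rho>2K^2$.

\emph{Step 1: Plants that explain the samples.}
We feed the controller the state samples $\hat x(t_k)$ of an artificial trajectory with $\hat x(0)=x^0$ and
\[
 \hat e^{(r)}=\bar w+z_k\qquad\text{on }[t_k,t_{k+1}).
\]
The response $z_k$ is chosen after the controller has produced $u_k$. Say that $G$ \emph{explains $k$ steps} if $G$ is symmetric, $\rho^{-1}I\preceq G\preceq I$, and
\[
 \|Gu_i-z_i\|\le\delta\qquad(0\le i<k).
\]
Suppose that $z_0,\dots,z_{k-1}$ are orthogonal to a unit vector $v$ with $\|v-v_0\|\le\beta$. We claim the following.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If some $G$ explains $k$ steps, then $\|\hat e(t_k)\|<\psi(t_k)$.
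\item If $G$ and $G'$ explain $k$ steps, then $\|(G-G')u_k\|\le b_h$.
\end{enumerate}

Let $G$ explain $k$ steps. For $t\in[t_i,t_{i+1}]$ and $i<k$, put
\[
 w(t):=\bar w+\varphi\bigl((t-t_i)/h\bigr)(z_i-Gu_i).
\]
The function $w$ is Lipschitz, equals $\bar w$ at the grid points, and satisfies $\|w\|\le A$. Let $e$ solve $e^{(r)}=w+Gu$ with initial state $x^0$. On the $i$th interval, $e^{(r)}-\hat e^{(r)}=(\varphi-1)(z_i-Gu_i)$. By \eqref{eq:moments}, $x(t_i)=\hat x(t_i)$ for all $i\le k$. Moreover, $\sigma(t):=\langle v,e^{(r-1)}(t)\rangle$ satisfies
\[
 \dot\sigma\ge(1-\beta)^2A-2\beta A\ge A/2\qquad\text{a.e. on }[0,t_k],
\]
so $\sigma$ has a Lipschitz inverse. Define
\[
 f(x):=\begin{cases}w\bigl(\sigma^{-1}(\langle v,x_r\rangle)\bigr),&\langle v,x_r\rangle\in\sigma([0,t_k]),\\
 \bar w,&\text{otherwise},\end{cases}
\]
with $f\equiv\bar w$ if $k=0$. Then $(f,G)$ belongs to $\Sigma_{\rm pd}(\rho)$ and has the closed-loop solution $e$ on $[0,t_k]$. This proves (a).

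For (b), the plants constructed from $G$ and $G'$ have the same state at $t_k$ and both receive $u_k$. Their drifts differ by at most $2A$. Their errors at $t_{k+1}$ differ by less than $2\psi_+$, since the controller succeeds on both. Taylor's formula gives (b).

\emph{Step 2: Choice of the responses.}
Put $\gamma:=K/\rho$ and $U:=\delta\rho/(2K^2)$. We maintain an index $j$, initially zero, and orthonormal vectors $s_1,\dots,s_j$. The objects $S_j,\Pi_j,Q_j,v_j$ are those of Lemma~\ref{lem:completion}. On receiving $u_k$ we proceed as follows.
\begin{itemize}[leftmargin=*]
\item If $\|\Pi_ju_k\|>U$, set $s_{j+1}:=\Pi_ju_k/\|\Pi_ju_k\|$ and increase $j$ by one. Stop if now $j=m$.
\item With the current $j$, respond $z_k:=\gamma Q_ju_k$.
\end{itemize}
Let $j(i)$ be the index used for $z_i$. Then $\|\Pi_{j(i)}u_i\|\le U$, because this projection vanishes if the index was increased in step $i$.

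Suppose that $k$ steps have been completed and that the current index is $j<m$. By Lemma~\ref{lem:completion}(i), all responses so far are orthogonal to $v_j$, so Step~1 applies. By parts (ii) and (iii) of that lemma, $G_j:=\gamma(Q_j+\Pi_j)$ satisfies
\begin{equation}\label{eq:Gj}
 \rho^{-1}I\preceq G_j\preceq\tfrac12I,\qquad
 \|G_ju_i-z_i\|\le\gamma KU=\tfrac\delta2
\end{equation}
for $i<k$. Thus $G_j$ explains $k$ steps.

\emph{Step 3: The construction does not stop within $N$ steps.}
Consider the operator
\[
 V_{k,j}:=I+\delta^{-2}\sum_{i<k}(\Pi_ju_i)(\Pi_ju_i)^\top\qquad\text{on }S_j^\perp .
\]
Its determinant $D_{k,j}$ is at least one, with the convention $D_{k,m}=1$. Also $D_{0,0}=1$. We use twice that $V\succeq yy^\top$ implies $y^\top V^{-1}y\le1$ for positive definite $V$.

Let $j<m$ be the index before step $k$, and let $H:=\frac12V_{k,j}^{-1/2}\Pi_j$, regarded as a symmetric matrix on $\R^m$. Then $0\preceq H\preceq\frac12I$ and $\|Hu_i\|\le\delta/2$ for $i<k$. By \eqref{eq:Gj}, the matrix $G_j+H$ also explains $k$ steps. Claim (b) gives $\|Hu_k\|\le b_h$. The determinant formula for a rank-one update now yields
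\begin{equation}\label{eq:up}
 \frac{D_{k+1,j}}{D_{k,j}}=1+\frac{4\|Hu_k\|^2}{\delta^2}\le1+\frac{4b_h^2}{\delta^2}.
\end{equation}
If the index is increased in this step, then $V_{k+1,j}\succeq(U/\delta)^2s_{j+1}s_{j+1}^\top$. The operator $V_{k+1,j+1}$ is the compression of $V_{k+1,j}$ to the orthogonal complement of $s_{j+1}$. Cramer's rule gives
\begin{equation}\label{eq:down}
 \frac{D_{k+1,j+1}}{D_{k+1,j}}=s_{j+1}^\top V_{k+1,j}^{-1}s_{j+1}\le\Bigl(\frac{2K^2}{\rho}\Bigr)^2 .
\end{equation}
If the index reached $m$ within $N$ steps, multiplying the inequalities \eqref{eq:up} and \eqref{eq:down} would give \eqref{eq:key}, which we assumed to be false.

\emph{Step 4: Exit.}
After $N$ steps, therefore, $j<m$, all responses are orthogonal to $v_j$, and $G_j$ explains $N$ steps. By \eqref{eq:exit},
\[
 \langle v_j,\hat e(t_N)\rangle\ge\langle v_j,\efr(t_N)\rangle+(1-\beta)^2\frac{At_N^r}{r!}>\psi(t_N).
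\]
This contradicts (a) and proves \eqref{eq:key}.
\end{proof}

\begin{remark}[Large probes are necessary]\label{rem:input}
During the transient, the controller of Theorem~\ref{thm:achieve} may produce values of $\|Gu\|$ of order $\vartheta h^{-r}$. If one requires $\|Gu\|\le b$ for all plants, with $b$ independent of $h$, then claim (b) holds with $2b$ in place of $b_h$. Inequality \eqref{eq:key} then gives $\log\rho=O(1/h)$. The factor $\log(1/h)$ in \eqref{eq:law} thus cannot be obtained under such a uniform bound.
\end{remark}

\subsection{Time- and state-dependent gains}\label{subsec:varying}

Now let $r=1$ and
\begin{equation}\label{eq:varying}
 \dot e=f(t,e)+G(t,e)u,
\end{equation}
with $f$ as in Section~\ref{sec:class}.

\begin{assumption}[Relative rate of change]\label{ass:rate}
The map $G$ is locally Lipschitz, and its singular values lie in $[1/\rho,1]$ for $\|e\|\le\psi(t)$. There are $L,\Lambda\ge0$ such that, along every Lipschitz curve $e$ in the funnel, $G(t):=G(t,e(t))$ satisfies
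\[
 \|\dot G(t)G(t)^{-1}\|\le L+\Lambda\|\dot e(t)\|\qquad\text{a.e.}
\]
\end{assumption}

The constants $L$ and $\Lambda$ do not change under a constant invertible transformation of the input. No definiteness is required, and the control directions may rotate indefinitely. Put
\begin{align*}
 \bar A&:=A+\Psi_1,& d&:=\min\{\psi(0)-\|e(0)\|,\psi_-\},\\
 \omega&:=\bar A/d+L+m\Lambda\bar A,& \nu&:=mh\omega,\\
 \vartheta&:=\sqrt\nu\,\bar A/\omega,&\varepsilon&:=21\sqrt\nu .
\end{align*}

The controller now probes forever. Round $n$ starts at $\tau_n:=n(2m+1)h$ and uses a matrix $P_n$, where $P_0=I$. Its first input is
\[
 u=-\iota_n\frac\vartheta h\,P_n\frac{e(\tau_n)}{\psi(\tau_n)},
\]
where $\iota_n=1$ if $n\ge1$ and $\smin(Y_{n-1})\ge1/2$, and $\iota_n=0$ otherwise. Then, for $j=1,\dots,m$, it applies $(\vartheta/h)P_n\mathsf b_j$ for one step and the negative of this input for one step. The $j$th column of $Y_n$ is the increment of $e$ over the first of these two steps, divided by $\vartheta$. Finally, $P_{n+1}:=P_nW_\varepsilon(Y_n)$.

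\begin{theorem}[Varying gains]\label{thm:varying}
Let Assumption~\ref{ass:rate} hold, and suppose that
\begin{equation}\label{eq:condition}
 \nu\le10^{-8},\qquad\log\rho\le10^{-3}\frac{d}{mh\bar A}\log\frac1\nu .
\end{equation}
Then the closed-loop solution of \eqref{eq:varying} is global, the input is bounded, and $\psi(t)-\|e(t)\|\ge d/4$ for all $t\ge0$. In particular, with an absolute constant $C$, it is sufficient that
\begin{equation}\label{eq:rate}
 \frac1h\ge Cm\Bigl(L+m\Lambda\bar A+\frac{\bar A}{d}(1+\log\rho)\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
We argue up to the first exit time. The definitions give
\[
 mh\bar A=\sqrt\nu\,\vartheta\le\nu d,\qquad mhL\le\nu,\qquad m\Lambda\vartheta\le\sqrt\nu .
\]
Write $\lambda:=\|\dot GG^{-1}\|$.

\emph{Step 1: The matrices $GP_n$.}
Suppose that $\|G(\tau_n)P_n\|\le\sqrt2$, which is true for $n=0$. As long as $\|GP_n\|\le2$, the curve $e$ has length at most $hA+2\vartheta\le3\vartheta$ per step. The integral of $\lambda$ over this part of the round is then at most
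\[
 3mhL+9m\Lambda\vartheta\le10\sqrt\nu=:\delta .
\]
By Gr\"onwall's inequality, $\|GP_n\|$ and $\|(GP_n)^{-1}\|$ grow at most by the factor $\exp\delta$. Since $\sqrt2\exp\delta<2$, these bounds hold throughout the round.

Let $I_j$ be the step on which $(\vartheta/h)P_n\mathsf b_j$ is applied. Let $D(t)$ be diagonal with entries $|I_j\cap[\tau_n,t]|/h\in[0,1]$. By Fubini's theorem,
\[
 Y_n-G(\tau_{n+1})P_n=X_n-\int_{\tau_n}^{\tau_{n+1}}\dot G(t)P_nD(t)\,\mathrm dt,
\]
where $X_n$ has the columns $\vartheta^{-1}\int_{I_j}f\,\mathrm dt$. The right-hand side has norm at most $\sqrt mhA/\vartheta+2\delta\le\varepsilon$. Lemma~\ref{lem:update}(i) gives $\|G(\tau_{n+1})P_{n+1}\|\le\sqrt2$, which completes the induction.

By Lemma~\ref{lem:update}(ii), $\kappa_n:=\|(G(\tau_n)P_n)^{-1}\|$ satisfies
\[
 \kappa_{n+1}\le1+2\varepsilon\exp(\delta)\kappa_n\le1+\nu^{1/4}\kappa_n .
\]
As $\kappa_0\le\rho$ and $\nu^{1/4}\le0.01$, we obtain $\kappa_n\le1.03$ for $n\ge1+4\log\rho/\log(1/\nu)$. For these $n$, $\smin(Y_n)\ge\exp(-\delta)/1.03-\varepsilon\ge1/2$. Hence $\iota_n=1$ for all
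\[
 n\ge n_1:=2+\lceil4\log\rho/\log(1/\nu)\rceil .
\]
Whenever $\iota_n=1$, Lemma~\ref{lem:update}(iii) shows that
\begin{equation}\label{eq:nearI}
 \|GP_n-I\|\le4\varepsilon+2\delta\le1/2\qquad\text{in round }n.
\end{equation}

\emph{Step 2: The gap.}
Apart from the drift, the first step of round $n$ maps $e(\tau_n)$ to $(I-b\bar M)e(\tau_n)$. Here $\bar M$ is an average of $GP_n$, and $b$ increases from $0$ to $\iota_n\vartheta/\psi(\tau_n)\le1$ during the step. By \eqref{eq:nearI}, $\|I-b\bar M\|\le1-b/2$.

Let $p(t)$ be the integral of the probing inputs of this round up to time $t$. Then $\|Gp\|\le2\vartheta$ and $p(\tau_{n+1})=0$. The probes contribute $Gp-\int\dot Gp\,\mathrm dt$ to the error, and the integral has norm at most $2\vartheta\delta$. Put
\[
 \Delta:=3mh\bar A+2\vartheta\delta=23mh\bar A\le\vartheta/4
\]
and $g_n:=\psi(\tau_n)-\|e(\tau_n)\|$. The gap is at least $g_n-\Delta-2\vartheta$ during round $n$, and
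\[
 g_{n+1}\ge g_n-\Delta+\iota_n\frac{\vartheta\|e(\tau_n)\|}{2\psi(\tau_n)} .
\]
By \eqref{eq:condition}, $n_1\Delta\le69\nu d+0.092\,d\le d/10$. Thus $g_n\ge0.9\,d$ for $n\le n_1$. For $n\ge n_1$, if $g_n\le d/2$, then $\|e(\tau_n)\|\ge\psi(\tau_n)/2$ and so $g_{n+1}\ge g_n$. Otherwise $g_{n+1}\ge d/2-\Delta$. The gap is therefore at least $d/2-2\Delta-2\vartheta\ge d/4$ at all times.

Finally, $\|u\|\le\rho\|Gu\|\le2\rho\vartheta/h$, and \eqref{eq:rate} with $C=10^8$ implies \eqref{eq:condition}.
\end{proof}

For fixed $L$ and $\Lambda$, condition \eqref{eq:condition} admits $\log\rho$ of order $h^{-1}\log(1/h)$. By Theorem~\ref{thm:converse}, this order is optimal. The next result shows that the terms $mL$ and $m\bar A/d$ in \eqref{eq:rate} are necessary as well, up to an absolute factor.

\begin{proposition}[Necessary rate for orthogonal gains]\label{prop:orthogonal}
Let $m\ge2$, $\psi\equiv d$ and $e(0)=0$. If a controller succeeds on all plants \eqref{eq:varying} satisfying Assumption~\ref{ass:rate} with $\rho=1$ and $\Lambda=0$, then
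\[
 \frac1h>\max\Bigl\{\frac{mL}{4\pi},\frac{mA}{2d}\Bigr\}.
\]
\end{proposition}

\begin{proof}
Take $f\equiv Av$ with a unit vector $v$. Feed the controller the samples of $\dot e=Av+z_k$, where $z_k\perp v$. Choose $z_k$ so that any $m-1$ consecutive responses have the same Gram matrix as the corresponding inputs. This is possible because an isometry into $v^\perp$, defined on a space of dimension at most $m-2$, extends to one more vector. Then $\langle v,e(t)\rangle=At$.

A constant orthogonal matrix realizes the first $m-1$ responses. Hence $(m-1)hA<d$, which gives the second bound.

Let $m\ge3$, and divide the steps into blocks of length $n:=\lfloor(m-1)/2\rfloor\ge m/4$. Since $2n<m$, there is $O_j\in SO(m)$ with $O_ju_k=z_k$ for all $k$ in blocks $j$ and $j+1$. For $j\ge1$, the rotation $O_jO_{j-1}^{-1}$ fixes the responses of block $j$. It therefore equals $\exp\Omega_j$, where $\Omega_j$ is skew-symmetric, vanishes on these responses, and satisfies $\|\Omega_j\|\le\pi$. Let $G=O_0$ on block $0$. On block $j\ge1$, let $G=\exp(s\Omega_j)O_{j-1}$, with $s$ increasing linearly from $0$ to $1$. This gain realizes all responses, so the error leaves the funnel. As $\|\dot GG^{-1}\|\le\pi/(nh)$, we must have $L<\pi/(nh)\le4\pi/(mh)$.

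For $m=2$, let $G(t)$ be the rotation by the angle $2\pi t/h$. Every held input then has zero net effect over its step, and $e(t_k)=At_kv$. Hence $L<2\pi/h=4\pi/(mh)$.
\end{proof}

\section{Worked example}\label{sec:example}

The following numbers come from the estimates above, not from simulation. Let $m=2$, $r=1$, $A=1$, $\psi\equiv1$, $e(0)=0$ and $h=0.01$. Let $G$ be constant, with $\rho=10^{17}$.

We use the probing phase of Section~\ref{subsec:controller} with $\vartheta=1/4$ and $\varepsilon=1/10$. Here $\nabla p(t_{k+1})=a_k-a_{k-1}$. In the first step of each round, choose $\xi_k$ in the direction of $q_k$, or arbitrarily if $q_k=0$. In the orthonormal basis $\xi_k,\xi_{k+1}$ we then have
\[
 Z_n=\begin{pmatrix}\alpha&-1\\0&1\end{pmatrix},\qquad\alpha\ge1 .
\]
The rows of $Z_n^{-1}$ have norms at most $\sqrt2$ and $1$. Thus \eqref{eq:estimate}, and with it Lemma~\ref{lem:probing}, holds with $C_1=1+\sqrt2$. Since $n_*=26$, probing takes at most $55$ steps, during which
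\[
 \|e\|\le0.55+\sqrt2/4<0.91 .
\]
Afterwards $\|GP-I\|\le0.4$, and the simple law $u_k=-Pe(t_k)/h$ can replace \eqref{eq:tracking}. It gives $\|e(t_{k+1})\|\le0.4\|e(t_k)\|+0.01$, and $\|e(t)\|\le\|e(t_k)\|+0.01$ between samples.

Thus $100$ samples per unit time suffice for all gain matrices with singular values anywhere in a range of seventeen decades. By Proposition~\ref{prop:scalar}, a feedback proportional to the error would need more than $10^8$ samples per unit time for the same class.

\section{Conclusion}\label{sec:conclusion}

For fully actuated plants with bounded drift and constant invertible gain, we determined the gain margin of sampled-data funnel control to leading logarithmic order, provided that $T_-=T_+$. For small periods the margin is finite. It grows like a power of the factorial of the number of samples available before the uncontrolled error can escape. The exponent is $r/m$, with or without definiteness of the gain and with or without derivative measurements. The guarantees hold between samples. For relative degree one, $\log\rho^*$ keeps the order $h^{-1}\log(1/h)$ when the gain varies at a bounded relative rate.

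Several restrictions remain. Theorem~\ref{thm:main} is asymptotic, and the constants in Theorem~\ref{thm:varying} are very conservative. Samples and arithmetic are exact, and Remark~\ref{rem:input} shows that the full margin requires large transient inputs. The impossibility results concern deterministic controllers. We have not determined the leading constant for varying gains, or for $r\ge2$ with drifts that are unbounded in the output derivatives.

\end{document}
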